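# Minimax Search for the Boundary Point of a System of Constraints

Claude

*Autonomous unpublished manuscript*

The first point of a segment at which one of $T$ constraints ceases to hold is to be located within a unit interval by $N$ sequential experiments. Each constraint holds on an initial part of the segment, each experiment reports the sign of one constraint at one point, and strategies are deterministic. Beamer and Wilde treated this problem for a prescribed order of evaluation. Here no order is prescribed. For $0<\alpha<1$ and $|T-\alpha N|\le\sqrt N$, the longest searchable segment is shown to have length

$$\Big(\frac{2}{1+\alpha}\Big)^{N}\Big(\frac{2\alpha}{1+\alpha}\Big)^{T}N^{\gamma(\alpha)}$$

up to a factor bounded in terms of $\alpha$. The exponent $\gamma$ is given by a series of Takagi type and can be irrational. The minimax number of experiments follows up to an additive constant when $T$ and the logarithm of the length are of the same order. For fixed $T$, the longest segment is shown to be asymptotic to $2^{N+T-1}/\binom N{T-1}$.

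## 1. Introduction

A non-linear programming algorithm must often find how far it can move along a line before a constraint is violated. In the appendix of [1], Beamer and Wilde consider strategies that test the $T$ constraints according to fixed rules. For these strategies the problem behaves like search with time delay $T-1$, and the searchable lengths satisfy $\lambda_N=\lambda_{N-1}+\lambda_{N-T}$. The question considered here is how much can be gained by dropping the rules.

The unrestricted problem was taken up by Gal, Bachelis and Ben-Tal [7]. Rivest, Meyer, Kleitman, Winklmann and Spencer [10] showed that it is equivalent to search by comparisons with $T-1$ one-sided lies. They proved that a segment of length $d$ requires $\log_2d+(T-1)\log_2\log_2d+O(T\log T)$ experiments, and their strategy searches a length $2^N/\sum_{i<T}\binom Ni$. Gao et al. [8] obtained the order $\Theta(T+\log d)$ for all $T$ and $d$.

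More is known if arbitrary yes-or-no questions may replace comparisons. For a fixed number of one-sided lies, the asymptotic answer is given in [3, 5]. For a linear number, Deppe, Lebedev, Maringer and Polyanskii [4] attain the exponential rate that appears below and prove a larger upper bound. Their questions cannot in general be put by evaluating a constraint.

Theorem 1 gives a strategy, and a bound on all deterministic strategies, which agree up to a constant factor when $T/N$ stays away from 0 and 1. In this range the number of experiments, known from [8] up to a constant factor, is thereby found up to an additive constant. Theorem 2 gives the exact asymptotic length for fixed $T$. It exceeds the length guaranteed in [10] by the factor $2^{T-1}$.

Three ideas are borrowed. Weighting a point by its remaining lies goes back to Berlekamp [2]. Placing experiments at a quantile of the weight goes back to Horstein [9]. The function $G$ below serves as a corrector, in the manner of the perturbed test function method [6].

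## 2. Definitions

Suppose that the constraint $c_t(x)\le0$ holds exactly when $x\le x_t^*$, where $x_1^*,\dots,x_T^*\ge0$ are unknown. This is the case for continuous convex constraints satisfied at 0. The *boundary point* $x_B=\min_tx_t^*$ is known to lie in $[0,d)$. An *experiment* selects $t$ and $x$. It *passes* if $x\le x_t^*$ and *fails* otherwise. Each result is known before the next experiment is placed.

Let $l_t$ be the largest point at which $c_t$ has passed, initially 0. Let $r$ be the smallest point at which any constraint has failed, initially $d$. The *interval of uncertainty* is $[\min_tl_t,r)$. Let $d^*(N,T)$ be the supremum of those $d$ for which some deterministic strategy of $N$ experiments always reduces this interval to length at most 1.

We use the reformulation of [10]. A *position* is a nondecreasing integer step function $J$ on an interval $[0,r)$. Its values are called *levels*. An experiment at $x\in[0,r]$ produces one of two positions:

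- $J^a$ (pass), obtained by subtracting 1 from $J$ on $[0,x)$;
- $J^b$ (fail), obtained by restricting $J$ to $[0,x)$.

Writing $|\cdot|$ for length, define

$$V_0(J)=|\{J\ge0\}|,\qquad V_n(J)=\inf_x\max\{V_{n-1}(J^a),V_{n-1}(J^b)\}.$$

These values are proportional to the scale of length. Let $L(n,j)=1/V_n(J)$, where $J\equiv j\ge0$ on $[0,1)$.

Logarithms are natural. For $0<\alpha<1$ put

$$p=\frac{1+\alpha}2,\qquad q=\frac{2\alpha}{1+\alpha},\qquad\kappa=\alpha(1+\alpha).$$

Then $pq=\alpha$, $p(2-q)=1$ and $p(1-q)=1-p$. For $0<F<1$ and $0\le u\le1$ put

$$P_a=1-(1-q)F,\qquad P_b=(1-q)F,$$

$$a_F(u)=\frac{u-(1-q)\min(u,F)}{P_a},\qquad b_F(u)=\frac{\min(u,F)}F.\tag{2.1}$$

The symbol $\mathbb E$ denotes the average over the two results with weights $P_a,P_b$. A prime denotes a value after the experiment, and $\Delta$ an increment. Thus $u'$ is $a_F(u)$ or $b_F(u)$, and $\mathbb Eu'=u$.

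Let $g(u)=\min(u,p)-pu$ and $(\mathcal Pf)(u)=pf(a_p(u))+(1-p)f(b_p(u))$. Define

$$G=\sum_{k\ge0}\mathcal P^kg,\qquad\gamma(\alpha)=\frac{1-\alpha+2G(q)}{2(1+\alpha)}.\tag{2.2}$$

The series converges geometrically by Lemma 4. In the limiting case $\alpha=0$, the function $2G$ is Takagi's nowhere differentiable function.

## 3. The Search Strategy

**Theorem 1.** *Let $I$ be a compact subinterval of $(0,1)$. There is a constant $C$, depending only on $I$, such that for all $\alpha\in I$ and all positive integers $N,T$ with $|T-\alpha N|\le\sqrt N$,*

$$C^{-1}p^{-N}q^{T}N^{\gamma(\alpha)}\le d^*(N,T)\le C\,p^{-N}q^{T}N^{\gamma(\alpha)}.\tag{3.1}$$

Six lemmas precede the proof. The first three give rough bounds for all $N$ and $T$. The others construct two functions which enclose $\log V_n$ up to a constant.

**Lemma 1.** (i) *$V_n(J)$ is a nondecreasing function of the lengths $|\{J\ge j\}|$, $j\ge0$.*

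(ii) *For every $x$, $V_n(J)$ lies between $V_{n-1}(J^a)$ and $V_{n-1}(J^b)$.*

(iii) $d^*(N,T)=L(N,T-1)$.

*Proof.* Let $m_j=|\{J\ge j\}|$ and $w=r-x$. A pass replaces $m_j$ by $\max\{m_{j+1},\min(m_j,w)\}$, and a failure replaces it by $\max(m_j-w,0)$. Values $w>r$ act like $w=r$. Both expressions are nondecreasing in the $m_i$, so (i) follows by induction.

The first expression is nondecreasing in $w$ and the second is nonincreasing. Hence moving $x$ cannot lower both $V_{n-1}(J^a)$ and $V_{n-1}(J^b)$. This gives (ii).

For (iii), associate with the search the position $J(x)=\#\{t:l_t\le x\}-1$ on $[0,r)$. Then $\{J\ge0\}$ is the interval of uncertainty. Testing a constraint with least $l_t$ changes the $m_j$ exactly as above, so $d^*\ge L$.

Conversely, consider any experiment. If $l_t<x<r$, both results are possible. A failure gives $J^b$, and a pass gives a position pointwise at least $J^a$. For any other $x$, some possible result leaves $J$ unchanged, and $V_{n-1}(J)\ge V_n(J)$ by (i). Induction gives $d^*\le L$. ∎

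**Lemma 2.** *For every position and every $0<q\le1$,*

$$V_n(J)\le(2-q)^{-n}Z,\qquad\text{where }Z=\int_0^rq^{-J(x)}\,dx.$$

*Proof.* Suppose that a fraction $F$ of the weight $Z$ lies to the left of the experiment. A failure multiplies $Z$ by $F$, and a pass multiplies it by $1-(1-q)F$. Take $F=1/(2-q)$ every time, so that both factors are $1/(2-q)$. At the end, $V_0\le Z$. ∎

Let

$$R(s)=\sup_{0<q\le1}\{\log(2-q)+s\log q\}.$$

For $0<s\le1$ the supremum is attained at $q=2s/(1+s)$, and $R(s)=(1+s)\log\frac2{1+s}+s\log s$. For $s\ge1$, $R(s)=0$. The derivative of $R$ is continuous for $s>0$, and its second derivative is $1/(s(1+s))$ on $(0,1)$.

**Lemma 3.** *For $N\ge2$ and $j\ge0$, with an absolute implied constant,*

$$NR(j/N)\le\log L(N,j)\le NR(j/N)+O(N^{2/3}\log N).$$

*Proof.* The first inequality follows from Lemma 2. Put $B=\lceil N^{1/3}\rceil\ge2$. The induction hypothesis, for $1\le n\le N$ and all $j\ge0$, is

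$$\log L(n,j)\le nR(j/n)+1+B^2\log N+\frac nB\big(2+\log(B+1)\big).$$

If $j\ge n$, then $L(n,j)=1$, since $n$ passes remove no point. If $j<B^2$, use $L(n,j)\le L(n,0)=2^n$ and take $q=1/N$ in the definition of $R$.

Now let $B^2\le j<n$. Take $\alpha=j/n$ and the corresponding $p,q$. For every $F$ we have $\max\{F,1-(1-q)F\}\ge p$. Against any strategy on $[0,d)$, some sequence of $B$ results therefore leaves $Z\ge p^Bq^{-j}d$. Some level $j-e$, with $0\le e\le B$, then has length at least $dp^Bq^{-e}/(B+1)$. By Lemma 1,

$$L(n,j)\le(B+1)\max_{0\le e\le B}(2-q)^Bq^eL(n-B,j-e).\tag{3.2}$$

Since the second derivative of $R$ is at most $1/s$,

$$R(s)-\log(2-q)-s\log q\le s\log(s/\alpha)-s+\alpha\le(s-\alpha)^2/\alpha.$$

For $s=(j-e)/(n-B)$ we have $|s-\alpha|\le B/(n-B)$. Also $(n-B)\alpha\ge j/2\ge B^2/2$. Hence

$$(n-B)R(s)\le(n-B)\log(2-q)+(j-e)\log q+2.$$

Substitution in (3.2) proves the hypothesis. ∎

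For the rest of this section $\alpha\in I$, and all estimates are uniform on $I$. Call $F$ *moderate* if $p/2\le F\le(1+p)/2$.

**Lemma 4.** *There are $\rho<1$ and $\beta\in(0,\frac12]$ such that, for moderate $F$,*

$$\mathbb E\sqrt{u'(1-u')}\le\rho\sqrt{u(1-u)},\tag{3.3}$$

*and such that $0\le G(u)\le C\sqrt{u(1-u)}$ and $|G(u)-G(w)|\le C|u-w|^\beta$. Moreover, for either result,*

$$|u'-u|\le Cu(1-u),\qquad|u'(F)-u'(p)|\le C|F-p|\,u(1-u).\tag{3.4}$$

*Proof.* Let $0<u<1$. The numbers $Pu'/u$ and $P(1-u')/(1-u)$ form two probability distributions on the results. By (2.1), their values on a failure differ by at least $(1-q)\min(F,1-F)$. The sum of the square roots of their products is therefore bounded away from 1. This is (3.3).

Since $0\le g\le u(1-u)$, it follows that $0\le\mathcal P^kg\le\rho^k\sqrt{u(1-u)}$. Also $\mathcal P^kg$ has Lipschitz constant at most $2^k$. Thus

$$|G(u)-G(w)|\le\sum_k\min(2^k|u-w|,\rho^k),$$

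and any $\beta\in(0,\frac12]$ with $2^\beta\rho^{1-\beta}<1$ will serve.

For $u\le F$ the two images of $u$ are $qu/P_a$ and $u/F$, and $1-u$ is bounded away from zero. For $u\ge F$ they are $1-(1-u)/P_a$ and 1, and $u$ is bounded away from zero. These formulas and their derivatives in $F$ give (3.4). ∎

Put $\varphi(u)=(u(1-u))^\beta$. Choose $\omega>1$ and $\theta\in(0,\frac12)$ with $\omega\rho^{2\beta}=1-2\theta$.

Give a position the probability measure $\pi=Z^{-1}q^{-J(x)}dx$, and let $\xi(x)=\pi([0,x))$. Under $\pi$, the variable $\xi$ is uniform. A *state* consists of a position, the number $n$ of experiments remaining, a finite list of *marks* $u_0,u_1,\ldots\in[0,1]$, and a number $Q$, such that

$$J(x)=j_0-\#\{k:\xi(x)<u_k\},\qquad Q\ge\sum_k\omega^k\varphi(u_k)$$

for some integer $j_0$. A constant position, with no marks and $Q=0$, is a *fresh* state.

Place an experiment where $\xi=F$, with $F$ moderate. The next state is defined as follows. The mark $u'_{k+1}$ is the image of $u_k$ under (2.1). The new mark $u_0'$ is $qF/P_a$ after a pass and 0 after a failure. Finally,

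$$Q'=\theta Q+\sum_k\omega^k\varphi(u_k').$$

Thus the marks record the current quantiles of the experiments that passed, indexed by age. By (3.3) and Jensen's inequality,

$$\mathbb EQ'\le(1-\theta)Q+1,\qquad\theta Q\le Q'\le C(Q+1).\tag{3.5}$$

Associate with a state the quantities

$$M=p^nZ,\qquad y=\int J\,d\pi-\alpha n,\qquad v=\operatorname{Var}_\pi J,\qquad\Gamma=\sum_kG(u_k),\qquad h=\log\Big(1+\frac Q{n^2}\Big).$$

Write $\delta=F-p$ and $(P_a^0,P_b^0)=(p,1-p)$. Then

$$M'/M=P/P^0,\qquad\mathbb E\Delta y=\alpha-qF=-q\delta.\tag{3.6}$$

Let $\nu=\beta/30$. For $\sigma=\pm1$ put

$$t=\frac1{\kappa(n+\sigma n^{1-2\nu})},\qquad\eta=ty,$$

$$U^\sigma=\log M-\frac t2\,(y^2+v+2q\Gamma)+\frac{\eta^2v}2-\gamma\log n+\sigma(\varepsilon h-n^{-\nu}).\tag{3.7}$$

The small constant $\varepsilon>0$ is chosen in Lemma 6. After that, $K$ is fixed so that $\varepsilon(K-2)\ge1+\sup_I\gamma$. A state is called

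- *admissible* if $|y|\le2n^{9/10}$ and $Q\le n^{K+1}$;
- *interior* if $|y|\le n^{9/10}$ and $Q\le n^K$.

The notation $\tilde O$ hides a constant and a fixed power of $\log n$. Implied constants and the meaning of "large $n$" may depend on $\varepsilon$ and $K$. Constants denoted by $C_1$ do not.

**Lemma 5.** *For large $n$, every admissible state has $\sum_k\varphi(u_k)=O(\log n)$. It has a level $j$ with*

$$j=\alpha n+y+O(\log n),\qquad1/\pi(J=j)=O(\log n).\tag{3.8}$$

*Furthermore,*

$$-O\Big(\frac{|y|^3}{n^2}+n^{2/3}\log n\Big)\le\log V_n-\log M+\frac{y^2}{2\kappa n}\le O\Big(\frac{|y|^3}{n^2}+1\Big).\tag{3.9}$$

*Proof.* The first assertion follows from $\varphi(u_k)\le\min(1,Q\omega^{-k})$.

The indicator of $\xi<u_k$ differs from the integer nearest to $u_k$ with probability $\min(u_k,1-u_k)\le2\varphi(u_k)$. Let $k^*$ be the last index at which this happens, or $-1$ if there is none. Then $\pi(k^*\ge k)\le CQ\omega^{-k}$, and $J$ differs from its mean by at most $k^*+1+2\sum_k\varphi(u_k)$. Hence, for a suitable $C$,

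$$\pi\big(|J-\alpha n-y|>C\log n+k\big)\le\tfrac12\omega^{-k},\qquad k\ge0.\tag{3.10}$$

The case $k=0$ gives (3.8).

The level $j$ has length $Zq^j\pi(J=j)$, so $V_n\ge Zq^j\pi(J=j)/L(n,j)$. The left side of (3.9) follows from Lemma 3 and the expansion

$$nR(j/n)=-n\log p+j\log q+\frac{(j-\alpha n)^2}{2\kappa n}+O\Big(\frac{|j-\alpha n|^3}{n^2}\Big).$$

For the right side, apply Lemma 2 with $qe^\zeta$ in place of $q$, where $\zeta=y/(\kappa n)=O(n^{-1/10})$. By (3.10), the weight for this parameter is at most $CZe^{-\zeta(\alpha n+y)}$. It remains to substitute

$$-\log(2-qe^\zeta)=\log p+\alpha\zeta+\tfrac12\kappa\zeta^2+O(|\zeta|^3).\qquad∎$$

**Lemma 6.** *Let $\varepsilon$ be sufficiently small and $n$ large. For each interior state and each sign $\sigma$, there is a moderate $F$ such that both successors are admissible, both have the same value of $U^\sigma$, and $\sigma\Delta U^\sigma\le0$.*

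*Proof.* There are four steps.

(i) *Identities at $F=p$.* Draw a point from $\pi$. If $\xi<p$, report a failure with probability $1-q$. In all other cases report a pass. The result has distribution $P^0$, and given the result, the point has distribution $\pi'$.

The level of the point drops by the indicator $X$ of the event that $\xi<p$ and the experiment passes. This indicator has mean $\alpha$, and its covariance with the indicator of $\xi<u$ is $qg(u)$. Put $S=\sum_kg(u_k)$. Computing the variance of $J-X$ first by conditioning on the result, and then directly, gives

$$\mathbb E[(\Delta y)^2+\Delta v]=\alpha(1-\alpha)+2qS.\tag{3.11}$$

Since $\mathcal PG=G-g$, and the new mark equals $q$ with probability $p$, we have $\mathbb E\Delta\Gamma=-S+pG(q)$. Therefore

$$\mathbb E[(\Delta y)^2+\Delta v+2q\Delta\Gamma]=\alpha(1-\alpha)+2\alpha G(q)=2\kappa\gamma.\tag{3.12}$$

The right side is the same for every state. This identity is the source of the exponent in (3.1).

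Let $D_F$ be the value of $\Delta y$ on a failure minus its value on a pass, and let $D=D_p$. By (2.1), $D=q-S/p^2$. Also $\mathbb E(\Delta y)^2=p(1-p)D^2$. Eliminating $S$ from (3.11) gives

$$\mathbb E\Delta v=\kappa-2qp^2D-p(1-p)D^2.\tag{3.13}$$

(ii) *Expansion for moderate $F$.* We have $\sqrt v\le\sum_k\sqrt{u_k(1-u_k)}$. By Lemmas 4 and 5, the quantities $v,v',\Gamma,\Gamma'$ and $\Delta y$ are all $\tilde O(1)$. Together with (3.5), this shows that both successors are admissible. Further,

$$\eta=O(n^{-1/10}),\qquad\Delta\eta=\tilde O(1/n),\qquad\Delta t=\kappa t^2\big(1+\sigma(1-2\nu)n^{-2\nu}+O(1/n)\big).$$

Substitution in (3.7) gives, for either result,

$$\Delta U^\sigma=A+\sigma H+\tilde O(n^{-11/10}),\tag{3.14}$$

where

$$A=\log\frac P{P^0}-\eta\Delta y+\frac{\eta^2}2(\Delta v-\kappa)-\frac t2\big((\Delta y)^2+\Delta v+2q\Delta\Gamma\big)+\frac\gamma n,$$

$$H=\varepsilon\Delta h-\tfrac12(1-2\nu)\kappa\eta^2n^{-2\nu}-\nu n^{-1-\nu}.$$

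Put $\chi=Q/(n^2+Q)$. We have

$$e^{\Delta h}=1+\frac{Q'n^2/(n-1)^2-Q}{n^2+Q}.$$

By (3.5), $|\Delta h|\le C_1(\chi+n^{-2})$ and $\mathbb E\Delta h\le-\theta\chi/2+2n^{-2}$. Hence, for large $n$,

$$\mathbb EH\le-\tfrac12\varepsilon\theta\chi-\tfrac14\kappa\eta^2n^{-2\nu}-\tfrac12\nu n^{-1-\nu}.\tag{3.15}$$

(iii) *Choice of $F$.* Let $\psi(\delta)=\log(P_b/P_b^0)-\log(P_a/P_a^0)$. Its derivative is at least 1, and $\psi(\delta)=\delta/p^2+O(\delta^2)$. By (3.14), the value of $U^\sigma$ after a failure minus its value after a pass is

$$\psi(\delta)-\eta D_F+e,\qquad|e|\le C_1\varepsilon\chi+\tilde O(\eta^2+1/n).\tag{3.16}$$

This difference is continuous in $F$. For small $\varepsilon$ and large $n$, it has opposite signs at the two ends of the moderate range. Choose $F$ where it vanishes. Then $\Delta U^\sigma=\mathbb E\Delta U^\sigma$, and

$$|\delta|\le C_1\varepsilon\chi+\tilde O(|\eta|+1/n).\tag{3.17}$$

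(iv) *The sign of the increment.* It remains to show that (3.15) outweighs both $|\mathbb EA|$ and the error in (3.14).

Suppose first that $\chi\ge n^{-1/10}$. We have $0\le\mathbb E\log(P/P^0)\le C_1\delta^2$ and $-\eta\mathbb E\Delta y=q\eta\delta$. The other terms of $A$ are $\tilde O(n^{-1/5})$. By (3.17), $|\mathbb EA|\le(C_1\varepsilon^2+o(1))\chi$. The first term of (3.15) dominates if $\varepsilon$ is small enough. This and step (iii) fix $\varepsilon$, independently of $K$.

Suppose now that $\chi<n^{-1/10}$. Then $\delta=\tilde O(n^{-1/10})$. For either result, (3.4) and Lemma 5 give

$$\sum_k|u_k'(F)-u_k'(p)|^\beta=\tilde O(|\delta|^\beta)=\tilde O(n^{-3\nu}).$$

Each of $y'$, $\sqrt{v'}$ and $\Gamma'$ differs from its value at $F=p$ by at most a constant times this sum. For $\sqrt{v'}$, this follows from the triangle inequality in $L^2$, applied to the indicators of the intervals $[0,u_k')$. Consequently (3.12), (3.13) and the equation $D_F=D$ hold at the chosen $F$ with errors $\tilde O(n^{-3\nu})$. The vanishing of (3.16) now gives

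$$\delta=p^2\eta D+\tilde O(\chi+n^{-3\nu}|\eta|+1/n).$$

Let $\mathcal E$ stand for any quantity that is $\tilde O\big(n^{-3\nu}(\chi+\eta^2+1/n)\big)$. The first three terms of $A$ have the averages

$$\mathbb E\log\frac P{P^0}=\frac{(1-p)\delta^2}{2p^3}+O(|\delta|^3)=\tfrac12p(1-p)D^2\eta^2+\mathcal E,$$

$$-\eta\,\mathbb E\Delta y=q\eta\delta=qp^2D\eta^2+\mathcal E,$$

$$\tfrac12\eta^2(\mathbb E\Delta v-\kappa)=-qp^2D\eta^2-\tfrac12p(1-p)D^2\eta^2+\mathcal E.$$

Their sum is $\mathcal E$. By (3.12), the last two terms of $A$ have average

$$-t\kappa\gamma+\gamma/n+\mathcal E=O(n^{-1-2\nu})+\mathcal E.$$

Thus $\mathbb EA=o(\chi+\eta^2n^{-2\nu}+n^{-1-\nu})$, and the same is true of the error in (3.14). The assertion follows from (3.15). ∎

*Proof of Theorem 1.* Fix a large $n_0$. The induction hypothesis is that every admissible state with $n\ge n_0$ satisfies

$$U^--C_0\le\log V_n\le U^++C_0.\tag{3.18}$$

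For admissible states, (3.7) reads

$$U^\sigma=\log M-\frac{y^2}{2\kappa n}+\sigma(1+o(1))\frac{y^2}{2\kappa n^{1+2\nu}}-\gamma\log n+\sigma\varepsilon h+o(1).\tag{3.19}$$

Comparison with (3.9) shows that $C_0$ can be chosen so that (3.18) holds at $n=n_0$.

Now let $n>n_0$. Since $2\nu\le1/30$, the following facts hold for admissible states:

1. $|y|^3/n^2=o(y^2/n^{1+2\nu})$.
2. If $|y|>\frac12n^{9/10}$, then $y^2/n^{1+2\nu}\ge\frac14n^{23/30}$, which is of larger order than $n^{2/3}\log n$.
3. If $Q>n^K$, then $\varepsilon h\ge(\gamma+1)\log n$.

(a) *Optimality*

For an interior state, take $F$ from Lemma 6 with $\sigma=-1$. By the hypothesis, both successors have $\log V_{n-1}\ge U^--C_0$, where $U^-$ is the present value. By Lemma 1(ii), $\log V_n\ge U^--C_0$.

If $|y|>\frac12n^{9/10}$, then (3.9), (3.19) and facts 1 and 2 give $\log V_n\ge U^-$ directly.

There remains the case $|y|\le\frac12n^{9/10}$, $Q>n^K$. Keep only the level $j$ of (3.8), and regard it as a fresh state with the same $n$. This does not increase $V_n$. The new state is interior, so it has already been treated. In passing to it, $y$ changes by $O(\log n)$, and $U^-$ changes by

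$$\log\pi(J=j)+\varepsilon h+o(1).$$

This is positive by (3.8) and fact 3. The left inequality of (3.18) follows.

(b) *Feasibility*

For an interior state, take $F$ from Lemma 6 with $\sigma=+1$. Both successors have $\log V_{n-1}\le U^++C_0$, so $\log V_n\le U^++C_0$. For an admissible state that is not interior, (3.9), (3.19) and facts 1–3 give $\log V_n\le U^+$. This proves (3.18).

The strategy is therefore as follows. Always test a constraint with least $l_t$. While the state is interior and $n>n_0$, place the experiment so that the two results give equal values of $U^+$. As soon as either condition ceases to hold, finish by the rule of Lemma 2 with the fixed parameter $qe^{y/(\kappa n)}$.

Finally, apply (3.18) to the fresh state $J\equiv T-1$ on $[0,1)$, with $n=N\ge n_0$. Here $y=O(\sqrt N)$ and $v=\Gamma=h=0$. For both signs,

$$U^\sigma=N\log p-T\log q-\gamma\log N+O(1).$$

Since $d^*=1/V_N$, this is (3.1). The finitely many pairs $N,T$ with $N<n_0$ are covered by enlarging $C$. ∎

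## 4. Example

The rules of [1] already cause a loss for $T=2$ and $N=4$. They give $\lambda_4=5$, whereas $[0,6)$ can be searched. Test $c_1$ at 3. If it fails, the three remaining experiments suffice, because $\lambda_3=3$. If it passes, test $c_2$ at 4, although those rules require it to be tested at 3.

- If $c_2$ fails at 4, finish by two bisections of $[0,4)$ with $c_2$.
- If $c_2$ passes at 4, test $c_1$ at 5. After a pass, test $c_2$ at 5. After a failure, test $c_1$ at 4.

For a large example, take $\alpha=\sqrt5-2$. Then $p=(\sqrt5-1)/2$ and $q=1-p=p^2$. For $i\ge1$,

$$a_p(p^i)=p^{i+1},\qquad b_p(p^i)=p^{i-1},\qquad g(p^i)=p^{i+2}.$$

On the set of points $p^i$, $i\ge0$, the function $f(p^i)=ip^{i-1}$ satisfies $f=g+\mathcal Pf$, because $p^2+p=1$. It is $O(\sqrt{u(1-u)})$ there, so $\mathcal P^kf\to0$ by (3.3). Hence $f=G$ on this set, and $G(q)=2p$. By (2.2), $\gamma=(3+\sqrt5)/4$.

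Thus, if $|T-(\sqrt5-2)N|\le\sqrt N$, then $d^*(N,T)$ lies between two positive constant multiples of

$$\Big(\frac{1+\sqrt5}2\Big)^{N-2T}N^{(3+\sqrt5)/4}.$$

For the same $N$ and $T$, the recurrence of [1] gives only $\lambda_N=\sum_{i\le N/T}\binom{N-i(T-1)}i=O(N^4)$.

## 5. Asymptotic Results

Let $N^*(d,T)$ be the least number of experiments with which a deterministic strategy can search $[0,d)$.

**Corollary.** *Let $(\log d)/T$ lie in a fixed compact subinterval of $(0,\infty)$, and let $\alpha\in(0,1)$ solve $R(\alpha)/\alpha=(\log d)/T$. Then*

$$N^*(d,T)=\frac T\alpha-\frac{\gamma(\alpha)}{\log(2/(1+\alpha))}\log T+O(1).$$

*Proof.* The function $R(\alpha)/\alpha$ decreases continuously from $\infty$ to 0. So $\alpha$ is unique and stays in a compact subinterval of $(0,1)$. For an integer $N=T/\alpha-m$ with $m=O(\log T)$, Theorem 1 gives

$$\log d^*(N,T)=\log d-m\log(1/p)+\gamma\log T+O(1).$$

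The assertion follows because $d^*$ is nondecreasing in $N$. ∎

For fixed $T$ a simpler strategy is asymptotically minimax. For $j\ge0$ define

$$\Lambda_0(j)=1,\qquad\Lambda_{n+1}(j)=\Lambda_n(j)\big(2-r_n(j)\big),$$

where $r_n(0)=0$ and $r_n(j)=\Lambda_n(j)/\Lambda_n(j-1)$ for $j\ge1$.

**Theorem 2.** *For all $N$ and $T$, $d^*(N,T)\ge\Lambda_N(T-1)$. For fixed $T$, as $N\to\infty$,*

$$d^*(N,T)\sim\Lambda_N(T-1)\sim2^{N+T-1}\Big/\binom N{T-1}.$$

*Proof.*

(a) *Optimality*

Put $j=T-1$. Dumitriu and Spencer [5] consider search by $N$ arbitrary yes-or-no questions, where one of the two answers is always truthful and the other may be false at most $j$ times. They prove that, for fixed $j$, the largest searchable set has $(1+o(1))2^{N+j}/\binom Nj$ elements.

A strategy that reduces the position $J\equiv j$ on $[0,d)$ to $V_0\le1$ gives such a search of the integers $i\in[0,d)$. Ask whether $i<x$, and read "yes" as a failure. Then $J(i)$ is the number of lies remaining for $i$. The final half-open interval contains at most one integer. This gives the upper bound on $d^*$.

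(b) *Feasibility*

For $j\ge1$,

$$r_{n+1}(j)=\frac{r_n(j)(2-r_n(j))}{2-r_n(j-1)}.\tag{5.1}$$

By induction on $n$, we have $0=r_n(0)<r_n(1)\le r_n(2)\le\dots\le1$.

Let $W_n(J)=\int_{\{J\ge0\}}dx/\Lambda_n(J(x))$. We show by induction that $V_n\le W_n$. This is an equality for $n=0$.

Let $m=W_{n-1}(J)$, which may be assumed positive. Normalize the measure $dx/\Lambda_{n-1}(J(x))$ on $\{J\ge0\}$, and let $\bar r$ be the mean of $r_{n-1}(J(x))$ under it. Place the experiment at the quantile $F=1/(2-\bar r)$.

A failure leaves $W_{n-1}=mF$. A pass multiplies the density to the left of the experiment by $r_{n-1}(J(x))$. This factor is nondecreasing in $x$, so a pass leaves at most $m(1-F+F\bar r)=mF$. By the convexity of $1/(2-r)$, we have $mF\le W_n(J)$. Hence $V_n\le W_n$, and $L(n,j)\ge\Lambda_n(j)$.

It remains to show that $nr_n(j)\to2j$. This is clear for $j=0$. Assume it for $j-1$, and put $z_n=1/r_n(j)$. By (5.1),

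$$z_{n+1}-z_n=\frac{1-r_n(j-1)z_n}{2-1/z_n}\in[0,1].$$

Thus $z_n=O(n)$. Also $z_n\to\infty$, for otherwise these increments would eventually exceed $1/3$. It follows that

$$z_{n+1}-z_n=\tfrac12-(j-1)z_n/n+o(1).$$

So $n^{j-1}z_n$ has increments $(\frac12+o(1))n^{j-1}$, and $z_n\sim n/(2j)$. Therefore

$$\Lambda_n(j)=2^n\prod_{i=1}^jr_n(i)\sim\frac{2^{n+j}j!}{n^j}.\qquad∎$$

## 6. Summary

The boundary point problem of [1] has been treated for all deterministic sequential strategies that observe the signs of the constraints. When $T/N$ stays away from 0 and 1, the longest searchable segment is determined up to a constant factor, and the number of experiments up to an additive constant. For fixed $T$ the length is determined asymptotically. In the remaining ranges, Lemma 3 gives its logarithm within $O(N^{2/3}\log N)$.
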